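# A Wide Neighborhood Interior-Point Algorithm Can Have Nonconvergent Iterates in Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The wide neighborhood algorithm of Pirhaji et al. for convex quadratic semidefinite optimization gives weight $\sqrt n$ to the positive part of the Newton right-hand side and takes the largest step inside the neighborhood. We show that its analysis cannot be strengthened to give convergent iterates or a better asymptotic order in $n$, even for linear programs. For fixed neighborhood parameters and every sufficiently large $n$, we construct one linear program on which the algorithm, started at a point of the central path, circles the optimal face forever. The iterates have $\Omega(\sqrt n)$ accumulation points, and every step size after the first is $\Theta(1/\sqrt n)$.

The cause is the weight. With a weight $\omega\in[1,\sqrt n]$ and step sizes capped at $1/10$, every linear or strictly complementary convex quadratic program takes $O(\omega\log\varepsilon^{-1})$ iterations, plus a constant depending on the problem and the starting point. The order $\omega$ is attained for all large $\omega$. If the coefficient of the positive part is capped as well, then on these programs the $O(\sqrt n\log\varepsilon^{-1})$ bound is retained and the iterates converge.

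**Keywords** Convex quadratic semidefinite optimization · Wide neighborhood · Lower bound · Convergence of iterates

**Mathematics Subject Classification** 90C05 · 90C22 · 90C51

## 1 Introduction

Convex quadratic semidefinite optimization (CQSDO) concerns the pair of problems

$$\text{(P)}\quad \min\Big\{C\cdot X+\tfrac12X\cdot\mathcal Q(X):\ A_i\cdot X=b_i\ (i=1,\dots,m),\ X\succeq0\Big\},$$

$$\text{(D)}\quad \max\Big\{b^Ty-\tfrac12X\cdot\mathcal Q(X):\ \sum_iy_iA_i-\mathcal Q(X)+S=C,\ S\succeq0\Big\}.$$

The matrices are symmetric of order $n$, and the operator $\mathcal Q$ is self-adjoint and positive semidefinite. Diagonal data give convex quadratic optimization (CQO), and, when $\mathcal Q=0$, linear optimization (LO).

The classical wide neighborhood method of Kojima, Mizuno and Yoshise [1] has the iteration bound $O(n\log\varepsilon^{-1})$. Ai and Zhang [2] obtained $O(\sqrt n\log\varepsilon^{-1})$ by giving separate step sizes to the negative and positive parts of the Newton right-hand side. Li and Terlaky [3] extended this to semidefinite optimization. Liu, Yang and Liu [4] used a single step size and multiplied the positive part by $\sqrt n$. Pirhaji et al. [5] applied that direction to CQSDO in a Schatten 1-norm neighborhood. They proved that, with Nesterov–Todd scaling, each iteration multiplies the duality gap by at most $1-\Omega(1/\sqrt n)$.

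For other interior-point methods (IPMs), such an estimate is far from the whole truth on a fixed linear program. Tapia, Zhang and Ye [6] proved convergence of the iterates under conditions that drive the centering parameter to zero. Bonnans and Gonzaga [7] and Gonzaga and Tapia [8] proved convergence results for path-following and predictor-corrector methods. The predictor-corrector variant in [2] reduces the gap quadratically under strict complementarity. One may therefore expect the algorithm of [5] to converge, and eventually to be much faster than its guarantee.

The known lower bounds do not exclude this. Todd and Ye [9] showed that long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [10] and Mut and Terlaky [11] came close to the exponent $1/2$ with redundant Klee–Minty cubes. Allamigeon et al. [12] ruled out strong polynomiality. Each of these results concerns a finite stretch of the central path. The counterexamples of Mascarenhas [13] and Cartis [14] concern methods that have no polynomial bound and fail to approach optimality.

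In this paper, we show that both expectations are false, and we identify the reason. We replace $\sqrt n$ by a general weight $\omega\in[1,\sqrt n]$ and keep the neighborhood parameters fixed.

1. For every sufficiently large $\omega$, there is an LO problem on which the iterates, started at or near a point of the central path, have $\Omega(\omega)$ accumulation points. This one problem requires $\Omega(\omega\log\varepsilon^{-1})$ iterations for every $\varepsilon\le1/2$ (Theorem 4.1). The result covers the algorithm of [5], and it remains true if step sizes are capped at $1/10$.
2. With that cap, every LO problem and every strictly complementary CQO problem takes at most $222\,\omega\log\varepsilon^{-1}+k_0$ iterations, where $k_0$ is independent of $\varepsilon$ (Theorem 5.1). Thus the asymptotic cost is governed by the weight and not by the dimension.
3. On the same problems, also capping the coefficient of the positive part gives convergent iterates and a dimension-free asymptotic rate. For $\omega=\sqrt n$, the bound $O(\sqrt n\log\varepsilon^{-1})$ is retained (Theorem 5.2).

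We know of no earlier published example in which a polynomial feasible path-following method for LO has nonconvergent iterates. Two devices are borrowed. Repeating constraints to shape the barrier comes from [10]. Splitting the variables into large and small ones, and studying the centering of the large ones, comes from [7, 8].

Section 2 collects basic facts, and Sect. 3 states the algorithms. Section 4 constructs and analyzes the example. Section 5 proves the upper bounds, and Sect. 6 closes with some remarks.

## 2 Preliminaries

Products of vectors are componentwise, and $e$ is the all-ones vector. We write $v^+=\max\{v,0\}$ and $v^-=\min\{v,0\}$.

Let $C$ and the $A_i$ be diagonal, and let $\mathcal Q(X)=\mathrm{Diag}(Q\,\mathrm{diag}X)$ with $Q\succeq0$. The diagonal strictly feasible points form the set

$$\mathcal F^0=\{(x,y,s):\ Ax=b,\ A^Ty-Qx+s=c,\ x,s>0\}.$$

We assume that $\mathcal F^0\ne\emptyset$ and that $A$ has full row rank, and we put $\mu=x^Ts/n$. At a diagonal point, the Nesterov–Todd scaling and the right-hand side used in [5] are diagonal. The unique Newton direction is then diagonal too, and it solves a system

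$$A\Delta x=0,\qquad A^T\Delta y-Q\Delta x+\Delta s=0,\qquad s\Delta x+x\Delta s=r. \tag{2.1}$$

We absorb the step size into $r$. A tilde marks quantities at the new point, so $\tilde x=x+\Delta x$. Let $\mathcal L$ be the linear space of pairs $(\Delta x,\Delta s)$ allowed by the first two equations. On $\mathcal L$ we have $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$.

**Lemma 2.1** *For each $i$, let $u_i$ be either $\Delta x_i/x_i$ or $\Delta s_i/s_i$. Then*

$$\tilde x_i\tilde s_i=x_is_i(1-u_i^2)+r_i(1+u_i), \tag{2.2}$$

$$\sum_ix_is_iu_i^2\le r^Tu,\qquad \sum_ix_is_iu_i^2\le\sum_i\frac{r_i^2}{x_is_i},\qquad \Delta x^T\Delta s\le\frac14\sum_i\frac{r_i^2}{x_is_i}. \tag{2.3}$$

*Proof* The two relative changes sum to $r_i/(x_is_i)$, so $\Delta x_i\Delta s_i=r_iu_i-x_is_iu_i^2$. This gives (2.2). Summing over $i$ gives the first inequality, and Cauchy–Schwarz then gives the second. Maximizing each term over $u_i$ gives the third. ∎

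Suppose that a strictly complementary solution $(x^*,s^*)$ exists, as it always does in LO. Put $(p_i,q_i)=(x_i,s_i)$ if $x_i^*>0$, and $(p_i,q_i)=(s_i,x_i)$ otherwise. Then $p^*>0$ and $q^*=0$. Define

$$\phi=-\sum_i\log p_i .$$

The minimizer of $\phi$ on the optimal set is the *analytic center* of that set. Below, $L$ denotes constants that may depend on the problem, the parameters and the starting point, but not on the iteration.

**Lemma 2.2** *Fix $\tau>0$ and a point $(x^0,y^0,s^0)\in\mathcal F^0$ with $\mu=\mu_0$. On the set of points of $\mathcal F^0$ with $xs\ge\frac12\tau\mu e$ and $\mu\le\mu_0$, the following hold.*

(i) *$\|q\|\le L\mu$ and $1/L\le p_i\le L$. In particular, $\phi$ is bounded.*

(ii) *$|q^T\Delta p|\le L\mu\|\Delta q\|$ for every $(\Delta p,\Delta q)\in\mathcal L$.*

*Proof* The difference of two feasible points lies in $\mathcal L$. Hence $q^Tp^*\le n\mu$ and $x^Ts^0+s^Tx^0\le2n\mu_0$. Together with $p_iq_i\ge\tau\mu/2$, these prove (i).

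The quadratic form $\Delta p^T\Delta q$ is positive semidefinite on $\mathcal L$ and vanishes on the subspace $\mathcal L_0$ where $\Delta q=0$. So $\mathcal L_0$ lies in the kernel of the associated bilinear form. Pairing with $(p-p^*,q)\in\mathcal L$ gives $q^T\Delta p=0$ on $\mathcal L_0$. Every element of $\mathcal L$ is within distance $L\|\Delta q\|$ of $\mathcal L_0$, and (ii) follows from (i). ∎

## 3 Interior-Point Algorithm with a General Weight

Throughout, $0<\tau\le1/4$ and $0<\beta\le1/2$, as in [5]. Put $\delta=(\tau\mu e-xs)^+$, and call the $i$th variable *deficient* if $\delta_i>0$. For diagonal points, the neighborhood of [5] is

$$\mathcal N_1(\tau,\beta)=\{(x,y,s)\in\mathcal F^0:\ \|\delta\|_1\le\beta\tau\mu\}.$$

Its points satisfy $x_is_i\ge\tau\mu/2\ge\delta_i$. A *trial point* is obtained from (2.1) with

$$r=\alpha(\tau\mu e-xs)^-+\rho(\tau\mu e-xs)^+=\alpha(\tau\mu e-xs)+(\rho-\alpha)\delta . \tag{3.1}$$

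> **Algorithm 1** (weight $\omega\in[1,\sqrt n]$, cap $\bar\alpha\in[1/10,1]$)
>
> **Step 0** Take a point of $\mathcal N_1(\tau,\beta)$ and set $k=0$.
>
> **Step 1** Form the trial points with $\rho=\omega\alpha$.
>
> **Step 2** Find the largest $\alpha_k\le\bar\alpha$ such that the trial points for all $\alpha\in[0,\alpha_k]$ lie in $\mathcal N_1(\tau,\beta)$.
>
> **Step 3** Move to the trial point for $\alpha_k$, increase $k$, and return to Step 1.
>
> **Algorithm 2** is the same, with $\bar\alpha=1/10$ and $\rho=\min\{\omega\alpha,1/10\}$.

The algorithm of [5] is Algorithm 1 with $\omega=\sqrt n$ and $\bar\alpha=1$. Here we follow its Step 2 and the rule (4.9) there, which prescribe the largest step. The test (4.10) of [5] is a sufficient condition for staying in the neighborhood, and we do not study it as a separate rule.

We let the algorithms run indefinitely and write $k(\varepsilon)$ for the first $k$ with $\mu_k\le\varepsilon\mu_0$. In the next two lemmas, the current point is in $\mathcal N_1(\tau,\beta)$, $0<\alpha\le1$ and $\alpha\le\rho\le\sqrt n\,\alpha$.

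**Lemma 3.1** *We have $\sum_ir_i^2/(x_is_i)\le\frac98\alpha^2n\mu$ and*

$$(1-\alpha+\alpha\tau)\mu\le\tilde\mu\le(1-\alpha/3)\mu .$$

*Proof* The nondeficient variables contribute at most $\alpha^2n\mu$ to the sum, and the deficient ones at most $\rho^2\beta\tau\mu$. Next,

$$\tilde\mu=(1-\alpha+\alpha\tau)\mu+\frac{(\rho-\alpha)\|\delta\|_1+\Delta x^T\Delta s}{n}.$$

By (2.3), the last fraction lies between $0$ and $(\frac18+\frac9{32})\alpha\mu$. Finally, $\frac34-\frac18-\frac9{32}>\frac13$. ∎

**Lemma 3.2** *Let $u$ be as in Lemma 2.1, and put $E=\sum_ix_is_iu_i^2/(\tau\mu)$. If $\alpha\le1/10$ and $\|\tilde\delta\|_1\ge\beta\tau\tilde\mu$, then*

$$E\ge\tfrac14\beta\min\{1,\rho\}\qquad\text{and}\qquad \alpha^2n\ge\tfrac29\beta\tau\min\{1,\rho\}.$$

*Proof* Scale so that $\mu=1$, and put $w=xs$ and $\rho'=\min\{1,\rho\}$. The first claim is clear if $E\ge1/8$. Otherwise $\|u\|_\infty^2\le2E<1/4$. For a nondeficient variable, (2.2) gives

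$$\tilde w_i=\tau+(w_i-\tau)\big(1-\alpha(1+u_i)\big)-w_iu_i^2\ge\tau-w_iu_i^2 .$$

For a deficient one, it gives $\tilde w_i\ge w_i+\rho'\delta_i/2-w_iu_i^2$. In both cases $\tilde w_i\ge\Psi_i-w_iu_i^2$, where $\Psi_i=\tau-(1-\rho'/2)\delta_i>0$.

Since $\tilde\mu\le1$, we have $\tau\tilde\mu-\Psi_i\le\tilde\mu(\tau-\Psi_i)$. Therefore

$$\beta\tau\tilde\mu\le\|\tilde\delta\|_1\le\tilde\mu(1-\rho'/2)\beta\tau+\tau E .$$

As $\tilde\mu\ge0.9$, the first claim follows. The second follows from the first, (2.3) and Lemma 3.1. ∎

While the neighborhood inequality holds, the products at the trial points stay bounded away from zero, so positivity cannot be lost. Hence Step 2 is well defined, and Lemma 3.2 gives $\alpha_k\ge2\beta\tau/(9n)$. In particular, $\mu_k\to0$ geometrically.

We call a step *blocked* if $\alpha_k<\bar\alpha$. After a blocked step, $\|\tilde\delta\|_1=\beta\tau\tilde\mu$.

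## 4 Analysis and the Step Size Calculation on a Cyclic Example

The example has a cycle of weakly coupled variables, exactly one of which is deficient. The weight $\omega$ makes its correction overshoot, so the next variable on the cycle becomes deficient and blocks the step. The preceding variable is protected by its own overshoot in the previous step. The deficit therefore travels in one direction, and by the time it returns, the products ahead of it have recovered.

Let $\eta>0$ be a sufficiently small absolute constant, with $1/\eta$ an integer. Until Sect. 4.1, the constants in $O(\cdot)$ and $\Theta(\cdot)$ are independent of $\eta,\tau,\beta,\omega,n$ and $k$. Estimates for vectors are entrywise. Assume that

$$\frac{\eta^{-6}}{\beta\tau^2}\le\omega\le\sqrt n,$$

and put

$$R=2\eta^{-3},\qquad M=R^2/2,\qquad T=\lceil\beta\omega\rceil,\qquad h=\frac1{\eta\beta\tau\omega}.$$

Then

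$$h\le\tau\eta^3,\qquad \tau hT\ge1/\eta,\qquad (2M+1)(T+1)<n. \tag{4.1}$$

**The problem.** Call $0,1,\dots,T$ the *sites*. The successor of $j$ is $j'=j+1$ for $j<T$, and $T'=1$. The edges $jj'$ form a cycle on $1,\dots,T$, with site $0$ attached to site $1$. Let $d(i,j)$ be the distance in this graph. Put $g_1=10$ and $g_j=1$ for $j\ne1$. With $e_j$ denoting the unit vectors, define

$$K=I+\eta\sum_{j=0}^Tg_je_{j'}e_j^T,\qquad \xi=(x_0,\dots,x_T)^T,\qquad \ell=K\xi-e_0/\eta .$$

The problem is

$$\begin{aligned}\min\quad&x_0/\eta+\textstyle\sum_i\hat x_i\\ \text{s.t.}\quad&a_{jl}=R+\ell_j,\quad \bar a_{jl}=R-\ell_j\qquad(0\le j\le T,\ 1\le l\le M),\\ &\xi,\ a,\ \bar a,\ \hat x\ge0 .\end{aligned} \tag{4.2}$$

We call $a_{jl},\bar a_{jl}$ the *wall variables* of site $j$. The *padding variables* $\hat x_i$ bring the number of variables up to $n$. Each equation has its own wall variable, so the equations are linearly independent.

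Let $\zeta=(s_0,\dots,s_T)^T$, $a^*$ and $\bar a^*$ be the dual slacks of $\xi$, $a$ and $\bar a$, and put $z_j=\sum_l(\bar a^*_{jl}-a^*_{jl})$. The dual equations say that $\zeta=K^Tz+e_0/\eta$ and that each padding variable has dual slack $1$. The choice $\xi=e$, $\hat x=e$, $a^*=e$, $\bar a^*=2e$ is strictly feasible, so the central path exists.

We run Algorithm 1 from any point of $\mathcal F^0$ with

$$\|x^0s^0-e\|_\infty\le\eta/R . \tag{4.3}$$

Such points lie in $\mathcal N_1(\tau,\beta)$, and they include the point of the central path with $\mu=1$.

**Normalization.** Define $\nu_0=1$ and $\nu_{k+1}=(1-\alpha_k)\nu_k+\alpha_k\tau\mu_k$. Since $\tau\mu_k\le1$, we have $\nu_k\le1$. In iteration $k$, we divide all dual slacks, their increments and $r$ by $\nu=\nu_k$, keeping their names. Thus

$$\zeta=K^Tz+e_0/(\eta\nu). \tag{4.4}$$

In this section, $w$ denotes the product of a variable and its normalized dual slack. The variable is deficient when $w<\sigma:=\tau\mu/\nu$.

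Put $\kappa=\tilde\nu/\nu=1-\alpha+\alpha\sigma$. For a nondeficient variable with relative primal change $u$, identity (2.2) becomes

$$\tilde w-1=\lambda(w-1)-\chi,\qquad \lambda=\frac{1-\alpha}\kappa,\qquad \chi=\frac{wu^2+\alpha u(w-\sigma)}\kappa . \tag{4.5}$$

We call $\chi$ the *error* of the variable. It is zero for padding variables, whose dual increments vanish. For $\alpha\le1/10$ and $\sigma\le1$, we have $0.9\le\lambda\le1-\alpha\sigma$ and

$$|\chi|\le\tfrac{10}9\,w\,(u^2+\alpha|u|)\le2wu^2+\alpha^2w . \tag{4.6}$$

Define the *front* $f_k$, for $k\ge1$, by $f_1=0$ and $f_{k+1}=f_k'$. Iterate $0$ has no front. We call iterate $k$ *regular* if it satisfies the following conditions.

- **(R1)** Every wall and padding variable has $|w-1|\le\sqrt\eta/R$.
- **(R2)** Every site has $w_j\le6\eta^{-2}$, and every site other than the front has $w_j\ge0.9$. Moreover, $w_j\le1.1$ unless $j=f_i$ for some $i$ with $k-T/4\le i<k$.
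- **(R3)** If $k\ge1$, the front $f=f_k$ has $w_f=(1-\beta)\sigma$ and $1\le x_f+s_f\le3$.
- **(R4)** If $k\ge2$, then $\eta^{-2}/50\le w_{f_{k-1}}\le5\eta^{-2}$.

Iterate $0$ is regular by (4.3). We will show that all iterates are regular. The first lemma eliminates the wall variables.

**Lemma 4.1** *At a regular iterate, $\sigma=\tau(1+O(\eta))\le0.26$, so only the front is deficient. Also,*

$$x_j\le\sqrt{w_j}+O(\sqrt\eta),\qquad \ell=O(1/\eta),\qquad z=\ell+O(\sqrt\eta). \tag{4.7}$$

*There is a diagonal matrix $D=I+O(\eta)$ such that, with $B=K^TDK$,*

$$\Delta\zeta=B\Delta\xi-\alpha(1-\sigma)K^Tz+O(\alpha). \tag{4.8}$$

*Proof* The sites form a fraction less than $1/(2M)=\eta^6/4$ of all variables. By (R1) and (R2), the mean $\mu/\nu$ of the products is therefore $1+O(\eta)$.

Put $\theta_j=R^2/(R^2-\ell_j^2)\ge1$. Since $2M=R^2$,

$$\sum_l\Big(\frac1{\bar a_{jl}}-\frac1{a_{jl}}\Big)=\theta_j\ell_j,$$

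and (R1) gives $|z_j-\theta_j\ell_j|\le\theta_j\sqrt\eta$. If $\ell_j\ge\sqrt\eta$, this implies $z_j\ge\ell_j-\sqrt\eta$. Otherwise $|\ell_j|\le1/\eta$ and $\theta_j=1+O(\eta^4)$. In both cases $z_j\ge\ell_j-O(\sqrt\eta)$.

Now $K\ge I$ entrywise, $K^Te_0=e_0$ and $\nu\le1$. So (4.4) gives $s_j\ge x_j-O(\sqrt\eta)$, which proves the first estimate in (4.7). By (R2), it follows that $\ell=O(1/\eta)$. Hence $\theta_j=1+O(\eta^4)$ for all $j$, and the third estimate follows.

The wall variables are nondeficient, so their Newton equations read

$$\Delta a^*_{jl}=\alpha\Big(\frac\sigma{a_{jl}}-a^*_{jl}\Big)-\frac{a^*_{jl}}{a_{jl}}\Delta\ell_j,\qquad \Delta\bar a^*_{jl}=\alpha\Big(\frac\sigma{\bar a_{jl}}-\bar a^*_{jl}\Big)+\frac{\bar a^*_{jl}}{\bar a_{jl}}\Delta\ell_j .$$

Thus $\Delta z_j=\alpha(\sigma\theta_j\ell_j-z_j)+D_{jj}\Delta\ell_j$, where

$$D_{jj}=\sum_l\big(a^*_{jl}/a_{jl}+\bar a^*_{jl}/\bar a_{jl}\big)=1+O(\eta).$$

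Since $\Delta\ell=K\Delta\xi$ and $\Delta\zeta=K^T\Delta z$, we obtain (4.8). ∎

We record three consequences for a regular iterate. First, by (4.6) and (4.7), a wall variable of site $j$ satisfies, for $\alpha\le1/10$,

$$R\chi=O\big((\Delta\ell_j)^2/R+\alpha|\Delta\ell_j|\big). \tag{4.9}$$

Second, up to symmetry and factors $1+O(\eta)$, the nonzero entries of $B$ are $B_{jj}=1$, $B_{jj'}=\eta g_j$ and $B_{0T}=\eta^2$. Hence

$$\sum_{i\ne j}B_{ji}(100\eta)^{-d(i,j)}\le1/5 . \tag{4.10}$$

Third, put $\pi_j=s_j+B_{jj}x_j$. Let $N$ have zero diagonal and entries $N_{ji}=x_jB_{ji}/\pi_j$ for $i\ne j$. Substituting (4.8) into $s_j\Delta x_j+x_j\Delta s_j=r_j$ gives

$$\big((I+N)\Delta\xi\big)_j=\frac{r_j}{\pi_j}+\frac{\alpha x_j}{\pi_j}\Big((1-\sigma)(K^Tz)_j+O(1)\Big). \tag{4.11}$$

Fix a site $f$. By (4.10) and $x_j/\pi_j\le2$, the matrix $N$ has operator norm at most $1/2$ both for the maximum norm and for the norm $\max_j|v_j|(100\eta)^{-d(j,f)}$. Therefore $\|(I+N)^{-1}\|_\infty\le2$, and $\psi^f=(I+N)^{-1}e_f$ satisfies

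$$|\psi^f_j|\le2(100\eta)^{d(j,f)},\qquad \psi^f_f=1+O(\eta^2). \tag{4.12}$$

The first step creates the deficit.

**Lemma 4.2** *We have $\alpha_0=O(\eta)$, and iterate $1$ satisfies (R3). In step $0$, every site $j\ne0$ has $\chi=O(\eta)$, and every wall variable has $R\chi=O(\eta)$.*

*Proof* Here $\nu=1$, so (4.3), (4.4) and (4.7) give $\zeta=\xi+O(\sqrt\eta)$. Hence $x_j,s_j=1+O(\sqrt\eta)$. Moreover, $K^Tz=-e_0/\eta+O(1)$ and $r=O(\alpha)$. By (4.11),

$$\Delta\xi=-F\psi^0+O(\alpha)\qquad\text{with } F=\Theta(\alpha/\eta).$$

Thus $\Delta x_0=-\Theta(\alpha/\eta)$, while $\Delta x_j=O(\alpha)$ for $j\ne0$. Positivity of $\tilde x_0$ forces $\alpha=O(\eta)$, so the step is blocked. The error bounds follow from (4.6) and (4.9), because $\Delta\ell=O(1)$.

By (4.5), only site $0$ can be deficient at the new point. As the step is blocked, $\tilde w_0=(1-\beta)\tilde\sigma$.

Finally, the relative changes of $x_0$ and $s_0$ both exceed $-1$, and their sum lies in $[-\alpha,0]$. So both are smaller than $1$ in absolute value. Since $x_0-s_0=O(\sqrt\eta)$, we get $\Delta x_0+\Delta s_0=O(\sqrt\eta)$. Renormalizing by $\kappa=1-O(\eta)$ gives $\tilde x_0+\tilde s_0=2+O(\sqrt\eta)$. ∎

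Every later step passes the deficit to the next site.

**Lemma 4.3** *Let iterate $k\ge1$ be regular, and put $f=f_k$ and $v=f_{k+1}$. Then $\alpha_k=\Theta(h)$, $\Delta x_f\ge1/(10\eta)$, and iterate $k+1$ satisfies (R3) and (R4). The errors in this step are bounded as follows.*

(a) *The site $f_{k-1}$, if $k\ge2$, has $\chi=O(1)$.*

(b) *A site adjacent to $f$ and different from $v$ and $f_{k-1}$ exists only if $f=1$. It has $|\chi|\le0.03$.*

(c) *A site at distance $d\ge2$ from $f$ has $\chi=O\big((100\eta)^{d-1}+h^2/\eta^2\big)$.*

(d) *A wall variable of a site at distance $d\ge0$ from $f$ has $R\chi=O\big(\eta(100\eta)^d+h^2/\eta\big)$.*

*Proof* Write $\alpha=\alpha_k$. By (R3), $r_f=\alpha\omega\beta\sigma$ and $\pi_f=\Theta(1)$. Put

$$F=r_f/\pi_f,\qquad t=\eta g_fF=\Theta(\alpha/h).$$

For $j\ne f$ we have $|r_j|\le\alpha w_j\le\alpha x_j\pi_j$. Since $\xi$ and $K^Tz$ are $O(1/\eta)$, equation (4.11) gives

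$$\Delta\xi=F\psi^f+O(\alpha/\eta). \tag{4.13}$$

As $\alpha/\eta=O(hF)$, it follows from (4.8) and (4.12) that

$$\Delta x_f=F(1+O(\eta)),\qquad \Delta s_f=F(1+O(\eta)). \tag{4.14}$$

For $j\ne f$, put $u_j=\Delta x_j/x_j$ and $\Gamma_j=\sum_{i\ne j}B_{ji}\psi^f_i$. Multiply row $j$ of (4.11) by $\sqrt{w_j}/x_j$, and use $\sqrt{w_j}=O(1/\eta)$ and $\sqrt{w_j}/\pi_j\le\frac12+O(\eta)$. With (4.13), this gives

$$\sqrt{w_j}\,u_j=-\frac{\sqrt{w_j}}{\pi_j}F\Gamma_j+O(\alpha/\eta). \tag{4.15}$$

By (4.10) and (4.12), $|\Gamma_j|\le(100\eta)^{d(j,f)}$. If $j$ is adjacent to $f$, then $\Gamma_j=B_{jf}+O(\eta^2)$.

*Upper bound on the step.* Neither $v$ nor any of its neighbors was the front in the preceding $T/4$ iterations. This includes site $0$ when $f=T$, because then $k\ge T+1$. By (R2) and (4.7), the primal values at these sites are $O(1)$. Since $v\ne0$, equations (4.4) and (4.7) give $s_v=x_v+O(\sqrt\eta)$. Also $0.9\le w_v\le1.1$. So (4.15) becomes

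$$\sqrt{w_v}\,u_v=-\frac t2\big(1+O(\sqrt\eta)\big). \tag{4.16}$$

Positivity requires $u_v>-1$, so $t\le2.2$. Thus $\alpha=O(h)$, $F=O(1/\eta)$, and the step is blocked.

*The errors.* Bounds (a) and (c) follow from (4.15) and (4.6). In case (b), the site is $0$ or $T$. Then $B_{jf}=\eta(1+O(\eta))$ while $g_f=10$, so $|\sqrt{w_j}u_j|\le0.11+O(\eta)$ and $|\chi|\le0.03$. For (d), equations (4.12) and (4.13) give $\Delta\ell_j=O\big(\eta^{-1}(100\eta)^d+h/\eta\big)$, and we apply (4.9).

*Lower bound on the step.* By (4.5) and these bounds, every variable other than $f$ and $v$ has $\kappa\tilde w\ge0.8>\sigma$. Since $\mu$ decreases, $\kappa\tilde\sigma\le\sigma$, so none of these variables is deficient at the new point. By (4.14), the unnormalized product at $f$ increases. Its deficit is therefore strictly smaller than $\beta\tau\tilde\mu$.

The step is blocked, so $v$ must be deficient at the new point. By (2.2), this means that

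$$w_v-w_vu_v^2+O(h)<0.26 .$$

Then (4.16) gives $t\ge1.5$. Hence $\alpha=\Theta(h)$ and $0.15/\eta\le F\le2.2/\eta$.

By (4.14) and (R3), $\Delta x_f\ge1/(10\eta)$ and $\tilde w_f=F^2(1+O(\eta))$. This proves (R4) for iterate $k+1$. It also shows that $v$ is the only deficient variable there, so $\tilde w_v=(1-\beta)\tilde\sigma$. The last paragraph of the proof of Lemma 4.2, applied to $v$, gives $\tilde x_v+\tilde s_v=2\sqrt{w_v}+O(\sqrt\eta)$. This proves (R3). ∎

It remains to show that the errors do not accumulate over infinitely many rounds.

**Lemma 4.4** *Every iterate is regular.*

*Proof* Suppose that iterates $0,\dots,k$ are regular. By Lemmas 4.2 and 4.3, iterate $k+1$ satisfies (R3) and (R4).

In steps $1,\dots,k$ we have $\lambda\le1-\gamma\tau h$, with $\gamma>0$ an absolute constant independent of $\eta$. By (4.1), a product of $T$ such factors is at most $e^{-\gamma/\eta}$. In any $T$ consecutive steps, the front visits each site at most once. Also, at most three sites lie at any given distance from a fixed site.

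For a wall variable, unroll (4.5) from iterate $0$ and group the steps into blocks of length $T$. By (4.3), Lemma 4.2 and Lemma 4.3(d), iterate $k+1$ has

$$R|w-1|\le O(\eta)+\frac{O(\eta)}{1-e^{-\gamma/\eta}}+\frac{O(h^2/\eta)}{\gamma\tau h}=O(\eta).$$

This is at most $\sqrt\eta$. Padding variables have no errors, so (R1) holds.

For the sites $f_{k+1}$ and $f_k$, condition (R2) follows from (R3), (R4) and $\tilde\sigma\le\sigma/\kappa<1$. Let $j$ be any other site. We choose an iterate $k_*$ from which to unroll (4.5).

- If $j$ has never been the front, put $k_*=0$. There $w_j=1+O(\eta)$.
- Otherwise, let $i\le k-1$ be the last index with $f_i=j$, and put $k_*=i+2$. There $1\le w_j\le5\eta^{-2}+O(1)$, by (R4), (4.5) and Lemma 4.3(a).

In steps $k_*,\dots,k$, the errors of $j$ are covered by Lemma 4.2 and by Lemma 4.3(b) and (c). Hence

$$w_j^{k+1}-1=\Lambda\,(w_j^{k_*}-1)+\mathcal E,$$

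where $\Lambda\in[0,1]$ is the product of the factors $\lambda$, and

$$|\mathcal E|\le\frac{0.03+O(\eta)}{1-e^{-\gamma/\eta}}+\frac{O(h^2/\eta^2)}{\gamma\tau h}\le0.04 .$$

Thus $0.9\le w_j^{k+1}\le6\eta^{-2}$, and $w_j^{k+1}\le1.1$ if $j$ has never been the front. If it has been, but $i<k+1-T/4$, then $\Lambda$ has at least $T/5$ factors. In that case

$$w_j^{k+1}\le1.04+6\eta^{-2}e^{-\gamma/(5\eta)}\le1.1 .$$

This proves (R2). ∎

### 4.1 Iteration Bound

We now fix $\eta$ and absorb it into the constants.

**Theorem 4.1** *There are absolute constants $\gamma_0,\dots,\gamma_3>0$ with the following property. Let $\gamma_0/(\beta\tau^2)\le\omega\le\sqrt n$ and $\bar\alpha\in[1/10,1]$. Apply Algorithm 1 to the LO problem (4.2), from any point of $\mathcal F^0$ satisfying (4.3). Then:*

(i) *$\gamma_1/(\beta\tau\omega)\le\alpha_k\le\gamma_2/(\beta\tau\omega)$ for every $k\ge1$.*

(ii) *$\|x^{k+1}-x^k\|_\infty\ge1$ for every $k\ge1$. The sequence $x^k$ has at least $\beta\omega$ accumulation points, all of them optimal.*

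(iii) *$k(\varepsilon)\ge\gamma_3\,\beta\tau\omega\log\varepsilon^{-1}$ for every $\varepsilon\in(0,1/2]$.*

*Proof* Lemmas 4.3 and 4.4 give (i) and the first claim of (ii).

The iterates are bounded and $\mu_k\to0$, so accumulation points exist and are optimal. For each $j\in\{1,\dots,T\}$, choose an accumulation point of the iterates $x^{k+1}$ with $f_k=j$. Its value at site $j$ is at least $1/(10\eta)$. Its values at the next $\lfloor T/2\rfloor$ sites of the cycle are at most $2$, by (R2) and (4.7). Of any two distinct sites on the cycle, one is among the $\lfloor T/2\rfloor$ sites following the other. So the $T$ chosen points are distinct.

By Lemma 3.1, $\mu_k\ge\mu_0\prod_{i<k}(1-\alpha_i)$. All step sizes are below $1/10$. Thus $\mu_k\le\varepsilon\mu_0$ implies

$$2\sum_{1\le i<k}\alpha_i\ge\log\varepsilon^{-1}-\log\tfrac{10}9\ge\tfrac12\log\varepsilon^{-1},$$

and (iii) follows from (i). ∎

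**Corollary 4.1** *Fix $\tau\le1/4$ and $\beta\le1/2$. For every sufficiently large $n$, there is a CQSDO problem of order $n$, with diagonal data and $\mathcal Q=0$, on which the algorithm of [5], started at $X^0=S^0=I$, behaves as follows. The sequence $X^k$ has at least $\beta\sqrt n$ accumulation points, and*

$$\mu_{k+1}/\mu_k=1-\Theta(1/\sqrt n)\qquad\text{for all }k\ge1 .$$

*Proof* Apply Theorem 4.1 and Lemma 3.1 with $\omega=\sqrt n$, $\bar\alpha=1$ and $x^0s^0=e$. The substitution $(x_i,s_i)\mapsto(x_i/x_i^0,\,s_ix_i^0)$ preserves all products, commutes with the algorithm, and takes the starting point to $(e,e)$. ∎

The same proof applies to the Frobenius neighborhood $\|\delta\|_2\le\beta\tau\mu$, which is also tested in [5]. The blocking argument only uses that the norm of a single deficit equals its size, and every iterate has at most one deficit.

## 5 Upper Bounds

In this section, the problem is an LO problem or a CQO problem with a strictly complementary solution. The starting point is any point of $\mathcal N_1(\tau,\beta)$. We put $u=\Delta p/p$ and $w=xs/\mu$, and define $E$ as in Lemma 3.2. The next lemma shows that a blocked step with small $\rho$ must decrease the bounded function $\phi$.

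**Lemma 5.1** *Every step of Algorithm 1 or 2 with $\alpha\le1/10$ satisfies*

$$\phi-\tilde\phi\ge\frac1\alpha\Big(\frac79E-(\rho-\alpha)\beta\sqrt{2E}\Big)-\frac{10}9\rho\beta\min\{1,2E\}-L\mu . \tag{5.1}$$

*If $\rho\le1/10$, and either the step is blocked or $\rho=\alpha$, then*

$$\phi-\tilde\phi\ge\frac E{8\alpha}-L\mu . \tag{5.2}$$

*Proof* By (2.3) and Lemma 3.1, the relative changes of $q$ are bounded. So $\|\Delta q\|\le L\mu$, and Lemma 2.2 gives $|w^Tu|=|q^T\Delta p|/\mu\le L\mu$.

Put $\bar\delta=\delta/\mu$. The first inequality of (2.3), with (3.1), reads

$$\tau E\le\alpha\tau e^Tu-\alpha w^Tu+(\rho-\alpha)\bar\delta^Tu .$$

Since $\|\bar\delta\|_1\le\beta\tau$ and $\|u\|_\infty\le\sqrt{2E}$, we obtain

$$e^Tu\ge\frac1\alpha\Big(E-(\rho-\alpha)\beta\sqrt{2E}\Big)-L\mu . \tag{5.3}$$

Now $\phi-\tilde\phi=\sum_i\log(1+u_i)$. If $u_i\ge0$, then

$$u_i-\log(1+u_i)\le u_i^2/2\le w_iu_i^2/\tau .$$

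If $u_i<0$, then (2.2) and the neighborhood condition at the new point give

$$0.45\,\tau\le\tilde x_i\tilde s_i/\mu\le(1+u_i)(2w_i+\rho\bar\delta_i),$$

and therefore

$$u_i-\log(1+u_i)\le\frac{u_i^2}{2(1+u_i)}\le\frac{10}{9\tau}(2w_i+\rho\bar\delta_i)u_i^2 .$$

These losses sum to at most $\frac{20}9E+\frac{10}9\rho\beta\min\{1,2E\}$. Since $\frac{20}9\le\frac2{9\alpha}$, inequality (5.3) gives (5.1).

If $\rho\le1/10$, the term containing the minimum is at most $E/(90\alpha)$. If the step is also blocked, Lemma 3.2 gives $\rho\beta\sqrt{2E}\le\sqrt{8\rho\beta}\,E\le\sqrt{0.4}\,E$. As $\frac79-\sqrt{0.4}-\frac1{90}>\frac18$, inequality (5.2) holds in both cases. ∎

**Theorem 5.1** *Consider an LO problem, or a CQO problem with a strictly complementary solution. For every $\omega\in[1,\sqrt n]$, Algorithm 1 with $\bar\alpha=1/10$ satisfies*

$$k(\varepsilon)\le222\,\omega\log\varepsilon^{-1}+k_0\qquad(0<\varepsilon<1),$$

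*where $k_0$ depends on the problem, the parameters and the starting point, but not on $\varepsilon$.*

*Proof* Here $\rho=\omega\alpha$. Call a step *short* if $\omega\alpha<1/10$. A short step is blocked, so by (5.2) and Lemma 3.2 it decreases $\phi$ by at least $\beta\omega/32-L\mu$.

For any step, $\frac79E-\rho\beta\sqrt{2E}\ge-\frac9{14}\rho^2\beta^2$. By (5.1), the step therefore increases $\phi$ by at most $2\beta\omega^2\alpha+L\mu$.

The function $\phi$ is bounded and $\sum_k\mu_k<\infty$. Hence the first $k$ steps include at most $64\,\omega\sum_{i<k}\alpha_i+L$ short ones. The other steps number at most $10\,\omega\sum_{i<k}\alpha_i$. For $k<k(\varepsilon)$, Lemma 3.1 gives $\sum_{i<k}\alpha_i\le3\log\varepsilon^{-1}$, and the bound follows. ∎

Combining Theorems 4.1 and 5.1 determines the asymptotic cost of the weight.

**Corollary 5.1** *Let $\gamma_0/(\beta\tau^2)\le\omega\le\sqrt n$. For Algorithm 1 with $\bar\alpha=1/10$, the supremum of*

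$$\limsup_{\varepsilon\to0}\frac{k(\varepsilon)}{\log\varepsilon^{-1}}$$

*over all LO problems with $n$ variables and all starting points in $\mathcal N_1(\tau,\beta)$ lies between $\gamma_3\beta\tau\omega$ and $222\,\omega$.*

Capping $\rho$ removes both the slow tail and the nonconvergence.

**Theorem 5.2** *Consider an LO problem, or a CQO problem with a strictly complementary solution. For every $\omega\in[1,\sqrt n]$, Algorithm 2 takes only finitely many blocked steps. Its iterates converge to the analytic center of the optimal set, and*

$$\mu_{k+1}/\mu_k\to1-(1-\tau)/10 .$$

*For $\omega=\sqrt n$, it also satisfies $k(\varepsilon)\le\lceil14\sqrt n\,(\beta\tau)^{-1}\log\varepsilon^{-1}\rceil$ for all $\varepsilon\in(0,1)$.*

*Proof* Every step has $\alpha\le\rho\le1/10$, and an unblocked step has $\alpha=\rho=1/10$. So (5.2) applies to all steps. By Lemma 3.2, a blocked step decreases $\phi$ by at least $\beta/32-L\mu$. Since $\phi$ is bounded and $\sum_k\mu_k<\infty$, there are finitely many blocked steps, and the values of $E$ are summable. In particular, $u\to0$.

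For large $k$, identity (2.2) now gives $(\tilde\mu/\mu)\tilde w=0.9\,w+0.1\,\tau e+o(1)$. Averaging the components gives the limit of $\tilde\mu/\mu$. It follows that

$$\tilde w-e=\frac{9}{9+\tau}(w-e)+o(1),$$

so $w\to e$.

By Lemma 2.2(ii), $\sum_iw_i\Delta p_i/p_i=0$ whenever $(\Delta p,0)\in\mathcal L$. Every accumulation point thus has $q=0$, $p>0$ and $\sum_i\Delta p_i/p_i=0$ for all such directions. It is therefore the unique minimizer of the strictly convex function $\phi$ on the optimal set. The bounded sequence $(x^k,s^k)$ converges, and so does $y^k$, because $A$ has full row rank.

Finally, let $\omega=\sqrt n$. For a blocked step, Lemma 3.2 gives $\alpha\ge2\beta\tau/(9\sqrt n)$ if $\rho=\sqrt n\,\alpha$, and $\alpha\ge\sqrt{\beta\tau/(45n)}$ if $\rho=1/10$. So every step has $\alpha\ge2\beta\tau/(9\sqrt n)$, and Lemma 3.1 gives the iteration bound. ∎

## 6 Concluding Remarks

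The gap reduction $1-\Omega(1/\sqrt n)$ proved in [5] has the exact order at every iteration after the first on a fixed linear program, and convergence of the gap does not imply convergence of the iterates. Both effects come from letting the coefficient $\sqrt n\,\alpha$ of the positive part grow large. The complexity proof does not need this freedom, since Algorithm 2 gives it up and keeps the same order of worst-case bound.

The constant $\gamma_0$ is very large, and we have not optimized it. The example therefore limits what can be proved, but it does not show that cycling occurs at practical sizes. The upper bounds of Sect. 5 require diagonal data, strict complementarity and capped step sizes. We have not determined the smallest weight that permits nonconvergence.
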